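# Stable Medians and Interior Points, With and Without Pathological Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how reliably an estimator can return *the same* interior point, or approximate median, of an unknown distribution. Under bounded normalized variance the threshold probability is exactly $1/3$, and $1/(2d+1)$ for $d$ attributes. For arbitrary distributions on $T$ points, a probability strictly between $\frac1{k+1}$ and $\frac1k$ costs $\Theta\big((\log^{(k-2)}T)^{2/(k-1)}\big)$ samples.

## 1 Introduction

An estimator that is run on two independent samples will usually give two different answers. Call it *$\rho$-stable* if, for every distribution under consideration, there is one correct answer that it returns with probability at least $\rho$. This is the global stability of Bun, Livni, and Moran [BLM20]. It is a basic route to differential privacy, because an answer that recurs across many batches of data can be released with a private histogram.

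We study stability for the *interior point problem*, which asks for a point of
$$\operatorname{hull}(P)=[\inf\operatorname{support}(P),\ \sup\operatorname{support}(P)],$$
and for approximate medians. No private estimator solves these problems for all distributions on $\mathbb R$ [BNSV15]. Aliakbarpour, Silver, Steinke, and Ullman [ASSU24] showed that a private interior point can be found if $P$ has *$C$-bounded normalized variance*, or is *$C$-bounded* for short:
$$\mathbb E\,|X-\mu|^2\big/\big(\mathbb E\,|X-\mu|\big)^2\le C,\qquad \mu=\mathbb E X .$$
Their algorithm builds one histogram for the scale and one for the location, and it succeeds because certain bins have probability $1/\mathrm{poly}(C)$. So their assumption is a source of stability. We ask how much stability it provides, and what the same stability costs without it.

**Theorem 1.1 (Informal).** *For $C$-bounded distributions, a $\rho$-stable interior point takes $\Theta(C)$ samples if $\rho<1/3$, and no finite number suffices if $\rho>1/3$. For $d$ attributes with $C$-bounded marginals, the threshold is $1/(2d+1)$.*

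For the biases of $d$ coins the threshold is $1/(d+1)$ [DPVV23, CMY23], one unit in the denominator for each number reported. Theorem 1.1 says that an unknown scale costs as much as an unknown location, although the scale is never reported.

Without the assumption, we restrict to a domain of $T$ points and find an infinite sequence of thresholds. Here $\log^{(j)}$ is the $j$-times iterated logarithm.

**Theorem 1.2 (Informal).** *Fix $k\ge2$ and $\frac1{k+1}<\rho<\frac1k$. A $\rho$-stable interior point of an arbitrary distribution on $T$ points has sample complexity $\Theta\big((\log^{(k-2)}T)^{2/(k-1)}\big)$. The same holds for a median of any fixed accuracy.*

| Stability $\rho$ | Arbitrary, on $T$ points | $C$-bounded, on $\mathbb R$ |
|---|---|---|
| $(1/2,1]$ | impossible | impossible |
| $(1/3,1/2)$ | $T^2$ | impossible |
| $(1/4,1/3)$ | $\log T$ | $C$ |
| $(1/5,1/4)$ | $(\log\log T)^{2/3}$ | $C$ |
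| $(1/6,1/5)$ | $(\log\log\log T)^{1/2}$ | $C$ |

Topological lower bounds on stability originate with Chase, Moran, and Yehudayoff [CMY23] and Dixon, Pavan, Vander Woude, and Vinodchandran [DPVV23]; see [BHHLT26] for recent progress. That work mainly asks which stability is attainable at any sample size. For instance, thresholds on a finite domain can be learned with constant stability, from a sample that grows with the domain [CMY23]. The sample cost of stability has been studied for coin biases [CBPV26]. Impagliazzo, Lei, Pitassi, and Sorrell [ILPS22] give a median that is reproducible when the runs share random bits, a resource we do not have. For our problem, the only earlier dependence on $T$ that we know to be necessary is of $\log^*$ type, inherited from privacy.

We leave open the boundary values $\rho=1/k$, and the threshold for finding a point in the convex hull of a distribution on $\mathbb R^d$.

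### 1.1 Technical Overview

Our algorithms confine their output to a short list. Roughly, each real number that must be rounded adds one item to the list. For a $C$-bounded distribution we round a scale and a location, as in [ASSU24], and get three items. For the converse, we show that the distance from the output to a random reference point reveals the scale. Lebesgue's covering theorem then applies in dimension $2d$.

For arbitrary distributions we use the common-prefix recursion of [BNSV15], in a heavy-path form as in [KLMNS20]. One step shrinks the domain from $T$ to about $\log T$. We arrange for it to round only one number, which chooses between the left and right endpoints of an interval. After $k-2$ steps the domain has size $N\approx\log^{(k-2)}T$, and rounding the mean would finish with $N^2$ samples.

To do better, we fold the final domain. With $n$ samples we can resolve about $\sqrt n$ values of each left–right parameter, while the recursion needs only one bit from each. We wind the $N$ final answers along a curve through all $k-1$ parameters, so that $(\sqrt n)^{k-1}\approx N$ suffices.

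The lower bound matches this count. Distributions on $k$ fixed points have only $O((\sqrt n)^{k-1})$ likely outputs. Sperner's theorem forces these sets of outputs to overlap, and a Ramsey-type induction shows that the overlaps require sets of size $\Omega(\log^{(k-2)}T)$.

## 2 Preliminaries

Write $[T]=\{0,\dots,T-1\}$, $\log x=\max(1,\log_2x)$, and $\langle z\rangle=\min(1,\max(0,z))$. The point mass at $x$ is $\delta_x$, and $|\lambda|$ is the number of atoms of $\lambda$. For a distribution with CDF $F$, the quantile function is $Q(u)=\inf\{x:F(x)\ge u\}$.

### 2.1 Background

Let $\mathrm{ks}(P,P')=\sup_x|F(x)-F'(x)|$. If this is at most $\eta$, then for $\eta<u<1-\eta$,
$$Q(u-\eta)\le Q'(u)\le Q(u+\eta).\tag{1}$$

**Lemma 2.1 (DKW inequality [Mas90]).** *The empirical distribution $\hat P$ of $n$ samples satisfies $\Pr[\mathrm{ks}(\hat P,P)>\eta]\le2e^{-2n\eta^2}$.*

**Lemma 2.2 (Lebesgue, Sperner; see [HW41, Spe28]).** *Consider a cover by relatively open sets of (a) an $m$-dimensional cube, where no set meets two opposite facets, or (b) an $m$-dimensional simplex, where no set meets every facet. Then some point lies in $m+1$ of the sets.*

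### 2.2 Problem Definitions

An algorithm receives $n$ i.i.d. samples from $P$. It is a ***$(k,\beta)$-list algorithm*** if, for each $P$ in the class, its output lies with probability at least $1-\beta$ in a set of at most $k$ correct answers that depends only on $P$. Such an algorithm is $(1-\beta)/k$-stable.

For $0<\alpha<1/2$, an ***$\alpha$-approximate median*** is a point $y$ for which $\Pr[X\le y]$ and $\Pr[X\ge y]$ are both at least $\frac12-\alpha$. The ***middle slice*** $P_\alpha$ is the law of $Q(U)$ for $U$ uniform on $(\frac12-\alpha,\frac12+\alpha)$. For continuous $P$, these are the definitions of [ASSU24].

For a distribution on $\mathbb R^d$, an answer $y\in\mathbb R^d$ is correct if each $y_i$ is correct for the $i$th marginal.

## 3 Interior Points under Bounded Normalized Variance

**Theorem 3.1.** *Let $C\ge2$, and consider interior points of distributions on $\mathbb R^d$ with $C$-bounded marginals.*

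1. *There is a $(2d+1,\beta)$-list algorithm using $O(Cd^2\log(d)\log(d/\beta))$ samples.*
2. *If $\rho>1/(2d+1)$, no algorithm with a finite sample size is $\rho$-stable.*
3. *Every $\rho$-stable algorithm uses at least $\rho C$ samples.*

*Proof.* Parts 1 and 2 follow from Propositions 3.2 and 3.3 below.

For part 3 it suffices to take $d=1$. Suppose $n<\rho C$. Let $P$ be any distribution on $[T]$, with largest support point $m$. Let $P_1$ be the law of $b^{2X}$ for $X\leftarrow P$, and let
$$P_2=(1-1/C)P_1+(1/C)\,\delta_{b^{2m+1}}.$$
As $b\to\infty$, the normalized variance of $P_2$ tends, uniformly in $P$, to that of a Bernoulli$(1/C)$ variable. This limit is $C/(4-4/C)\le C/2$, so we can fix $b$ such that $P_2$ is always $C$-bounded.

The total variation distance between $P_1^n$ and $P_2^n$ is at most $n/C$. Hence, on samples from $P_1$, the algorithm returns some $y\in\operatorname{hull}(P_2)$ with probability at least $\rho-n/C>0$. For this $y$, the integer $\lfloor\frac12\log_by\rfloor$ is an interior point of $P$. We obtain a fixed positive stability on $[T]$ from $n$ samples for every $T$, contradicting Proposition 4.5. ∎

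### 3.1 Rounding the Scale and the Location

> **Algorithm 1 (one attribute).**
> 1. Compute median-of-means estimates $\hat\mu$ of $\mu=\mathbb EX$ and $\hat a$ of $a=\mathbb E|X-X'|$, where $X,X'$ are independent samples.
> 2. Let $h$ be the largest integer power of two with $h\le\hat a/4$.
> 3. Return the multiple of $h$ nearest to $\hat\mu$.

**Proposition 3.2.** *Algorithm 1 is a $(3,\beta)$-list algorithm using $O(C\log(1/\beta))$ samples. It yields the algorithm in part 1 of Theorem 3.1.*

*Proof.* We have $\mathbb E|X-\mu|\le a\le2\,\mathbb E|X-\mu|$ [ASSU24, Lemma 3.3]. Therefore $X$ and $|X-X'|$ have variance at most $2Ca^2$, and with probability $1-\beta$,
$$|\hat\mu-\mu|\le a/100,\qquad|\hat a-a|\le a/10.\tag{2}$$
Both $(X-\mu)_+$ and $(\mu-X)_+$ have mean $\frac12\mathbb E|X-\mu|\ge a/4$, so $[\mu-a/4,\mu+a/4]\subseteq\operatorname{hull}(P)$. Under (2) we have $a/10<h<3a/10$, and the output lies in this interval.

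Under (2), $h$ takes either one value $h_0$ or two values $h_0,2h_0$. The corresponding rounding maps jump at the odd multiples of $h_0/2$ and of $h_0$, respectively. All these jumps are distinct and more than $a/20$ apart. The range of $\hat\mu$ has length $a/50$, so it contains at most one of them. Thus at most three outputs are possible.

For $d$ attributes, put $\gamma=1/(5(2d+1))$ and use Algorithm 1 with failure probability $\gamma/2$. Let $p_i$ be the law of its output on attribute $i$, conditioned on landing in the list. Run it on $O(\gamma^{-2}\log(d/\beta))$ disjoint batches. By Lemma 2.1, with probability $1-\beta$ the empirical output laws satisfy $\mathrm{ks}(\hat p_i,p_i)\le\gamma$ for all $i$.

Let $\pi$ be the law of $(Q_{p_1}(U),\dots,Q_{p_d}(U))$ for a single uniform $U\in(0,1)$, and define $\hat\pi$ likewise from the $\hat p_i$. Return a heaviest atom of $\hat\pi$.

Each $Q_{p_i}$ jumps at most twice, so $|\pi|\le2d+1$. Also
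$$\pi(y)=\big(\min_iF_{p_i}(y_i)-\max_iF_{p_i}(y_i-)\big)_+,$$
and similarly for $\hat\pi$, so $|\hat\pi(y)-\pi(y)|\le2\gamma$ for all $y$. Some atom of $\pi$ has mass at least $5\gamma$. The output therefore has $\hat\pi$-mass at least $3\gamma$, so it is an atom of $\pi$. ∎

### 3.2 The Output Reveals the Scale

Fix a real random variable $\xi$ with a density. For $\mu,s\in\mathbb R^d$, let $P_{\mu,s}$ have independent coordinates distributed as $\mu_i+e^{s_i}\xi$.

**Proposition 3.3.** *Suppose every correct answer $y$ for $P_{\mu,s}$ satisfies $|y_i-\mu_i|<e^{s_i}$ for all $i$. Then no algorithm with a finite sample size is $\rho$-stable on this family for $\rho>1/(2d+1)$.*

Taking $\xi$ uniform on $[-\frac12,\frac12]$, which is $\frac43$-bounded, gives part 2 of Theorem 3.1. The proposition also covers estimating Gaussian means to within a constant number of standard deviations.

*Proof.* Suppose there is such an algorithm. Let $U_y$ be the set of $(\mu,s)$ such that $|y_i-\mu_i|<e^{s_i}$ for all $i$ and $y$ is returned with probability greater than $1/(2d+1)$. These sets cover the parameter space, and no point lies in $2d+1$ of them. They are open because $P_{\mu,s}^n$ is continuous in total variation.

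For $m,c\in\mathbb Z^d$, define a *cell* by the conditions $s_i\in m_i+[0,1]$ and $e^{-m_i}\mu_i\in c_i+[0,1]$ for all $i$. Every cell is obtained from one compact cell by an affine change of the data. Hence the laws $P^n_{\mu,s}$ in a cell have a total variation net of radius $1/(4d+2)$ whose size does not depend on the cell. If $U_y$ meets the cell, then $y$ has probability greater than $1/(4d+2)$ at some net point. So there is a number $M$ such that each cell meets at most $M$ of the sets $U_y$.

Take a large integer $W$ and a uniformly random $z\in[0,e^W]^d$. Consider the $2d$-dimensional cube of parameters
$$\mu_i=z_i+u_ie^{s_i},\qquad(u,s)\in[-1,1]^d\times[0,W]^d .$$
If $U_y$ meets the facet $u_i=1$, then $y_i>z_i$. If it meets $u_i=-1$, then $y_i<z_i$. So it cannot meet both.

Suppose $U_y$ meets both $s_i=0$ and $s_i=W$. The first facet gives $|y_i-z_i|<2$. The second shows that $U_y$ meets a cell with $m\in[W]^d$ and $m_i=W-1$, at a point with $\mu\in[-e^W,2e^W]^d$, and that $|y_l-z_l|<6e^{m_l}$ for all $l$.

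For fixed $i$ and $m$ there are at most $\prod_l5e^{W-m_l}$ such cells, each with at most $M$ choices of $y$. Each choice confines $z$ to a box of volume $4\prod_{l\ne i}12e^{m_l}$. Summing over $i$ and $m$ and dividing by $e^{dW}$, the probability that any $U_y$ meets two opposite facets is $O_d(MW^{d-1}e^{-W})$.

For large $W$ this is less than $1$. For some $z$, Lemma 2.2(a) then gives a point in $2d+1$ of the sets, a contradiction. ∎

## 4 Interior Points of Arbitrary Distributions

**Theorem 4.1.** *Let $k,T\ge2$ and $n_k=(\log^{(k-2)}T)^{2/(k-1)}$. For interior points of arbitrary distributions on $[T]$:*

1. *There is a $(k,\beta)$-list algorithm using $O_k(n_k\log(1/\beta))$ samples.*
2. *If $\rho>1/(k+1)$, every $\rho$-stable algorithm uses at least $n_k/3600$ samples. If $\rho>1/2$, there is none.*

**Notation.** For $\theta\in[0,1]^j$, let $\mathrm{fr}(\theta)$ be the number of coordinates in $(0,1)$. Say that $\theta'\in[0,1]^j$ ***respects*** $\theta$ if $\theta_i'=\theta_i$ whenever $\theta_i\in\{0,1\}$. In Lipschitz bounds, the distributions $P,\nu$ are measured in $\mathrm{ks}$, distributions $\lambda$ over answers in $\ell_1$, and vectors $\theta$ in $\ell_\infty$. These spaces have bounded diameter, so it is enough to check nearby inputs.

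The algorithm uses the maps constructed in Propositions 4.2 and 4.3.

> **Algorithm 2.** Let $j=k-2$. For a distribution $P$, define $\Lambda(P)$ as follows.
> 1. Set $P_j=P$. For $i=j,\dots,1$, set $P_{i-1}=\nu(P_i)$ and $\theta_i=\theta(P_i)$.
> 2. Set $(\lambda_0,\theta')=\mathrm{Fold}(P_0,\theta)$.
> 3. For $i=1,\dots,j$, set $\lambda_i=\mathrm{Lift}(P_i,\lambda_{i-1},\theta_i')$. Let $\Lambda(P)=\lambda_j$.
>
> Return a heaviest atom of $\Lambda(\hat P)$, where $\hat P$ is the empirical distribution.

*Proof (Theorem 4.1).* Part 2 is Proposition 4.5. For part 1, the two propositions show that each $\lambda_i$ is supported in $\operatorname{hull}(P_i)$. They also give
$$|\lambda_i|+\mathrm{fr}(\theta'_{i+1},\dots,\theta'_j)\le j+2$$
by induction on $i$, using $3+(j-i)\le j+2$ for $i\ge1$. So the atoms of $\Lambda(P)$ are at most $k$ interior points of $P$.

The domain of $P_0$ has size $N\le\log^{(j)}T+4$. The map $\Lambda$ is therefore Lipschitz with constant $O_k(N^{1/(j+1)})=O_k(\sqrt{n_k})$. By Lemma 2.1, $\|\Lambda(\hat P)-\Lambda(P)\|_1<1/k$ with probability $1-\beta$. The output has mass at least $1/k$ under $\Lambda(\hat P)$, so in that event it is an atom of $\Lambda(P)$. ∎

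### 4.1 Shrinking the Domain at the Cost of One Answer

**Proposition 4.2.** *Let $L=\lceil\log_2T\rceil$. To each distribution $P$ on $[T]$ one can assign a distribution $\nu(P)$ on $[L+1]$ and a number $\theta(P)\in[0,1]$ with the following property. If $\lambda$ is a distribution on the integers in $\operatorname{hull}(\nu(P))$ and $\theta'$ respects $\theta(P)$, there is a distribution $\mathrm{Lift}(P,\lambda,\theta')$ on the integers in $\operatorname{hull}(P)$ with at most $\max\{3,\ |\lambda|+\mathrm{fr}(\theta')\}$ atoms. The maps $\nu$, $\theta$, and $\mathrm{Lift}$ are $O(1)$-Lipschitz.*

*Proof.* Spread each atom $x$ of $P$ uniformly over $[x,x+1)$, which does not increase $\mathrm{ks}$ distances. All masses below refer to the spread distribution. Call $y$ *good* if there is positive mass on both sides of it. Then $\lfloor y\rfloor\in\operatorname{hull}(P)$, so it suffices to build a distribution on good points and round down.

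For $0\le\ell\le L+1$, the dyadic intervals of level $\ell$ divide $[0,2^L)$ into $2^\ell$ equal parts. Let $m_\ell$ be the largest mass of such an interval, and put $m_{-1}=1$. These numbers are nonincreasing, with $m_0=1$ and $m_{L+1}\le\frac12$. When $m_\ell>\frac12$, let $I_\ell$ be the unique interval that attains it. Write $r_a(m)=\langle20(m-a)\rangle$.

**The levels.** Define $\nu=\nu(P)$ and an auxiliary weight $\chi$ by
$$\nu([\ell,\infty))=\min\{r_{0.7}(m_{\ell-1}),\,r_{0.6}(m_\ell)\},\qquad
\chi=\max_{0\le\ell\le L}\min\{r_{0.75}(m_\ell),\,1-r_{0.65}(m_{\ell+1})\}.$$
If $\ell\in\operatorname{hull}(\nu)$, then $\nu([\ell,\infty))>0$ and $\nu([\ell+1,\infty))<1$. The first inequality gives $m_\ell>0.6$. The second gives $m_\ell<0.75$ or $m_{\ell+1}<0.65$. Consequently
$$\chi<1\ \Longrightarrow\ m_\ell\in(0.6,0.8]\ \text{ for every level }\ell\in\operatorname{hull}(\nu).\tag{3}$$

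If $\chi>0$, there is a unique $\ell^*$ with $m_{\ell^*}>0.75$ and $m_{\ell^*+1}<0.7$. In that case $\nu$ is supported on $\{\ell^*,\ell^*+1\}$. Both halves of $I_{\ell^*}$ have positive mass, so its midpoint $y^*$ is good.

**The side.** Let $\mathrm{left}(I)$ and $\mathrm{right}(I)$ be the masses on either side of a dyadic interval $I$. Let $e(I)$ be the distance from the mass of $I$ to $[0.6,0.8]$. Put
$$b_-=\min_I\big(\mathrm{left}(I)+e(I)\big),\qquad b_+=\min_I\big(\mathrm{right}(I)+e(I)\big),\qquad\theta(P)=\frac{b_-}{b_-+b_+}.$$
We claim that $b_-+b_+\ge0.1$. Otherwise both minimizers have mass above $\frac12$, so they are nested. For the larger one, the masses to its left, inside it, and to its right would sum to at most $b_-+0.8+b_+<1$.

**The lift.** Order the mass of $\lambda$ by level. Send the first $\theta'$ of it to the left endpoints of the corresponding intervals $I_\ell$, and the rest to their right endpoints. Call the result $\omega$. At most one level is split, so $|\omega|\le|\lambda|+\mathrm{fr}(\theta')$. The lift, before rounding down, is
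$$(1-\chi)\,\omega+\chi\,\delta_{y^*}.$$
If $\chi>0$, its atoms are among the endpoints and midpoint of $I_{\ell^*}$, so there are at most three.

Suppose $\chi<1$ and a left endpoint is used. Then $\theta'>0$, so $b_->0$. By (3), every $I_\ell$ in use has $e(I_\ell)=0$, hence $\mathrm{left}(I_\ell)>0$, and its left endpoint is good. Right endpoints are symmetric.

**Lipschitz bounds.** Interval masses are $2$-Lipschitz in $P$, so $\nu$, $\chi$, $b_\pm$, and $\theta$ are $O(1)$-Lipschitz. Let $\mathrm{ks}(P,P')\le1/40$, so that interval masses differ by at most $0.05$. An interval $I_\ell$ used for either distribution has mass above $\frac12$ under both, and so is the same for both. If both have $\chi>0$, they share $\ell^*$ and $y^*$.

Finally, changing one weight of $\lambda$ by $\epsilon$ changes its first $\theta'$ of mass by at most $2\epsilon$ in $\ell_1$. Changing $\theta'$ by $\epsilon$ changes it by $\epsilon$. Thus $\omega$ and the lift are $O(1)$-Lipschitz. ∎

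### 4.2 Folding the Last Domain

**Proposition 4.3.** *There is an $O_j(N^{1/(j+1)})$-Lipschitz map $\mathrm{Fold}(\nu,\theta)=(\lambda,\theta')$, defined for distributions $\nu$ on $[N]$ and $\theta\in[0,1]^j$, such that $\lambda$ is a distribution on the integers in $\operatorname{hull}(\nu)$, $\theta'$ respects $\theta$, and $|\lambda|+\mathrm{fr}(\theta')\le j+2$.*

The following lemma, proved in Appendix A.1, passes continuously from fine rounding to coarse rounding without using an extra answer.

**Lemma 4.4.** *Let $K\ge2$ be an integer. There are maps $\Psi_t(x,\theta)=(\lambda,\theta')$, for $t\in[0,j]$, $x\in\mathbb R$, and $\theta\in[0,1]^j$, such that:*

- *(a) $\theta'$ respects $\theta$, and $|\lambda|+\mathrm{fr}(\theta')\le j+2$;*
- *(b) $\lambda$ is a distribution on the integers in the smallest closed interval that contains $x$ and has endpoints in $K^{\lceil t\rceil}\mathbb Z$;*
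- *(c) $\Psi$ is $O_j(K^{-\lfloor t\rfloor})$-Lipschitz in $x$, and $O_j(K)$-Lipschitz in $t$ and $\theta$.*

*Proof (Proposition 4.3).* Let $K=\max\{2,\lceil N^{1/(j+1)}\rceil\}$. Let $g$ be the piecewise linear function on $[0,j+1]$ with $g(0)=0$ and $g(i)=10K^i$ for integers $i\ge1$. Let $Q$ be the quantile function of $\nu$, let $R(u)=Q(1-u)-Q(u)$, and define
$$\tau=10\int_{0.2}^{0.3}g^{-1}(R(u))\,du,\qquad\sigma=g(\tau),\qquad x_0=5\int_{0.4}^{0.6}Q(u)\,du .$$
Note that $R(0.3)\le\sigma\le R(0.2)$. Let $x$ be the mean of $\nu$ after clipping to $[x_0-\sigma,x_0+\sigma]$. Set
$$\mathrm{Fold}(\nu,\theta)=\Psi_t(x,\theta),\qquad t=\sum_{i=1}^j\langle2(\tau-i)+1\rangle .$$

The clipped distribution lies in $\operatorname{hull}(\nu)$, and its $0.2$- and $0.8$-quantiles differ by at least $\sigma$. Hence $[x-\sigma/5,x+\sigma/5]\subseteq\operatorname{hull}(\nu)$. If $t=0$, the atoms are among $\lfloor x\rfloor$ and $\lceil x\rceil$, which lie in the hull. If $\lceil t\rceil=i\ge1$, then $\tau>i-\frac12$ and $\sigma/5\ge K^i$, so (b) again places the atoms in the hull.

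For the Lipschitz bound, let $\mathrm{ks}(\nu,\nu')=\eta\le0.01$. By (1) and monotonicity,
$$|\tau-\tau'|\le10(j+1)\eta,\qquad|x_0-x_0'|\le5\eta R(0.3)\le5\eta\sigma .$$
By subdividing the segment from $\nu$ to $\nu'$, we may assume that $\tau,\tau'\in[i,i+1]$ for an integer $i\le j$. Then $t,t'\ge i$ and $|t-t'|=O_j(\eta)$. Moreover,
$$|x-x'|\le2\sigma\eta+|x_0-x_0'|+|\sigma-\sigma'|=O_j(K^{i+1}\eta).$$
By (c), $\mathrm{Fold}$ is $O_j(K)$-Lipschitz. ∎

### 4.3 The Matching Lower Bound

**Proposition 4.5.** *Let $k,T\ge2$. If an $n$-sample interior point algorithm on $[T]$ is $\rho$-stable with $\rho>1/(k+1)$, then $\log^{(k-2)}T\le(60\sqrt n)^{k-1}$. No algorithm is $\rho$-stable with $\rho>1/2$.*

A ***$j$-hub system of size $M$*** on $\{1,\dots,N\}$ assigns to each $j$-subset $A$ a set $Y(A)$ of at most $M$ reals, called its hubs. We require that every $(j+1)$-subset $B$ satisfy
$$[\min B,\max B]\cap\bigcap_{x\in B}Y(B\setminus\{x\})\ne\emptyset .$$
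For $j=1$ this is essentially a 2-hop labeling of a path [CHKZ03]. The next lemma is proved in Appendix A.2.

**Lemma 4.6.** *If such a system exists and $M\ge\max(j,2)$ is an integer, then $\log^{(j)}(N+2)\le4M+8$.*

*Proof (Proposition 4.5).* Call $y$ *likely* for $P$ if it is returned with probability greater than $1/(k+1)$. Each $P$ has at most $k$ likely outputs.

We first count the outputs that are likely for some distribution on a fixed $k$-point set $S$, using Shtarkov's sum [Sht87]:
$$\sum_y\sup_P\Pr[\text{output }y]\le\sum_{\mathbf x\in S^n}\sup_PP^n(\mathbf x)\le(4\sqrt n)^{k-1}.$$
For the last step, group the samples $\mathbf x$ by their counts and factor the multinomial law into $k-1$ successive binomials. By Stirling's formula, a binomial with $m\le n$ trials contributes at most
$$2+\sum_{c=1}^{m-1}\sqrt{\frac{m}{2\pi c(m-c)}}\le2+\sqrt{\pi m/2}\le4\sqrt n .$$
So at most $M=\lfloor(k+1)(4\sqrt n)^{k-1}\rfloor$ outputs are likely on $S$.

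For a $(k-2)$-subset $A$ of $\{1,\dots,T-2\}$, let $Y(A)$ be the set of outputs that are likely for some distribution on $A\cup\{0,T-1\}$. We show that $Y$ is a hub system.

Let $B\subseteq\{1,\dots,T-2\}$ have $k-1$ elements. The distributions on $B\cup\{0,T-1\}$ form a $k$-dimensional simplex. Let $U_y$ consist of those for which $y$ is both likely and an interior point. This set is open, since a small perturbation cannot shrink the support. The sets $U_y$ cover the simplex, and no point lies in $k+1$ of them.

By Lemma 2.2(b), some $U_y$ meets every facet. The facet omitting $0$ gives $y\ge\min B$. The facet omitting $T-1$ gives $y\le\max B$. The facet omitting $x\in B$ gives $y\in Y(B\setminus\{x\})$. So $Y$ is a hub system, and since $M\ge12$, Lemma 4.6 yields
$$\log^{(k-2)}T\le4M+8\le5(k+1)(4\sqrt n)^{k-1}\le(60\sqrt n)^{k-1}.$$

If $\rho>1/2$, apply the same covering argument with $k=1$ to distributions on $\{0,1\}$. It gives a common interior point of $\delta_0$ and $\delta_1$, which is impossible. ∎

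## 5 Medians

Every interior point of $P_\alpha$ is an $\alpha$-approximate median of $P$, and every such median is an interior point of $P$. This lets us transfer our results.

**Theorem 5.1.** *Let $0<\alpha<1/2$, and consider $\alpha$-approximate medians.*

1. *Let $C\ge2$. For distributions on $\mathbb R^d$ whose marginals have $C$-bounded middle slices, there is a $(2d+1,\beta)$-list algorithm using $O(C^2\alpha^{-2}d^2\log(d)\log(d/\beta))$ samples. Stability greater than $1/(2d+1)$ is impossible.*
2. *For arbitrary distributions on $[T]$, there is a $(k,\beta)$-list algorithm using $O_k(\alpha^{-2}n_k\log(1/\beta))$ samples. The lower bounds of Theorem 4.1 apply unchanged.*

*Proof.* The lower bounds transfer directly, since the middle slice of a uniform distribution on an interval is uniform.

The CDF of $P_\alpha$ is $\langle(F-\frac12+\alpha)/(2\alpha)\rangle$, so $\mathrm{ks}(\hat P_\alpha,P_\alpha)\le\mathrm{ks}(\hat P,P)/(2\alpha)$. For part 2, return a heaviest atom of $\Lambda(\hat P_\alpha)$.

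For part 1, by the proof of Proposition 3.2 it suffices to obtain the estimates (2) for $P_\alpha$. Let $q,\mu,\sigma,a$ be its quantile function, mean, standard deviation, and mean pairwise distance, so that $\sigma\le\sqrt C\,a$. Put $\eta=1/(800^2C)$. With $O(C^2\alpha^{-2}\log(1/\beta))$ samples, $\mathrm{ks}(\hat P_\alpha,P_\alpha)\le\eta$ with probability $1-\beta$.

Let $\hat q(u)$ be the quantile function of $\hat P_\alpha$, evaluated after clipping $u$ to $[2\eta,1-2\eta]$. On that range, (1) and Cauchy–Schwarz give
$$\int|\hat q-q|\le\int_{1-3\eta}^{1-\eta}(q-\mu)-\int_\eta^{3\eta}(q-\mu)\le2\sigma\sqrt\eta .$$
The rest of $(0,1)$ has measure $4\eta$. There $|\hat q-\mu|\le\sigma/\sqrt\eta$ by (1) and Chebyshev's inequality, and $\int|q-\mu|\le2\sigma\sqrt\eta$. Hence $\|\hat q-q\|_1\le8\sigma\sqrt\eta\le a/100$. So $\hat\mu=\int\hat q$ and $\hat a=\iint|\hat q(u)-\hat q(u')|\,du\,du'$ satisfy (2). ∎

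## References

- [ASSU24] M. Aliakbarpour, R. Silver, T. Steinke, J. Ullman. Differentially private medians and interior points for non-pathological data. ITCS 2024. arXiv:2305.13440.
- [BHHLT26] A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148.
- [BLM20] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [CBPV26] M. Chen, A. Bastan, A. Pavan, N. V. Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532.
- [CHKZ03] E. Cohen, E. Halperin, H. Kaplan, U. Zwick. Reachability and distance queries via 2-hop labels. SIAM J. Comput., 2003.
- [CMY23] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.
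- [DPVV23] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.
- [ER52] P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. Proc. London Math. Soc., 1952.
- [HW41] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton, 1941.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- [KLMNS20] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- [Sht87] Yu. M. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.
- [Spe28] E. Sperner. Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes. Abh. Math. Sem. Hamburg, 1928.

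## A Appendix

### A.1 Proof of Lemma 4.4

We construct $\Psi_t$ on $[i-1,i]$ by induction on $i$. At each integer $i$ we maintain two further properties:

- (d) $\Psi_i$ returns $\theta_{i+1},\dots,\theta_j$ unchanged and otherwise ignores them. Its *cost* $|\lambda|+\mathrm{fr}(\theta'_1,\dots,\theta'_i)$ is at most $i+2$.
- (e) $\Psi_i(x,\theta)=(\delta_x,\theta)$ for $x\in K^i\mathbb Z$.

Let $\Psi_0$ leave $\theta$ unchanged and return the distribution on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$.

For step $i$, we omit the coordinates after the $i$th, which pass through unchanged. Fix consecutive multiples $p<q$ of $K^i$. Write $x=p+uK^i$ with $u\in[0,1]$, and let $v=\theta_i$.

For $w\in[0,1]$, let $(\lambda_w,\phi_w)$ be the distribution and the first $i-1$ coordinates returned by $\Psi_{i-1}(p+wK^i,\theta)$. By induction, this pair is $O_j(K)$-Lipschitz in $w$ and $\theta$, and $|\lambda_w|+\mathrm{fr}(\phi_w)\le i+1$. It equals $(\delta_p,\theta_{<i})$ at $w=0$ and $(\delta_q,\theta_{<i})$ at $w=1$.

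**The fold.** For $s,z\in[0,1]$, define
$$c_s(z)=\big(\lambda_w,\ \phi_w,\ \langle3v-2z\rangle\big),\qquad w=(1-s)z+s\langle3v-1\rangle .$$
As $s$ grows, control of the position $w$ passes from $z$ to $v$. Let $F_s(u)$ be the path made of five pieces of equal duration:

1. Keep $\lambda=\delta_p$, and move $\theta'$ linearly from $\theta$ to its value at $c_s(0)$.
2. Keep $\theta'$, and move $\lambda$ linearly to its value at $c_s(0)$.
3. Follow $c_s(z)$ from $z=0$ to $z=1$.
4. Keep $\theta'$, and move $\lambda$ linearly to $\delta_q$.
5. Keep $\lambda=\delta_q$, and move $\theta'$ linearly back to $\theta$.

The cost is at most $i+1$ on pieces 1 and 5, and at most $i+2$ on piece 3.

On piece 2 there are two cases. If $v\le\frac13$, then $w=0$, so $\lambda=\delta_p$ throughout and the cost is at most $i+1$. If $v>\frac13$, then $\theta'_i=1$ is not fractional, so even with the extra atom $p$ the cost is at most $i+2$. On piece 4, similarly, either $v\ge\frac23$ and $w=1$, or $\theta_i'=0$.

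**Joining the fold to $\Psi_{i-1}$.** At $s=0$ we have $F_0(u)=(\lambda_{\bar u},\phi_{\bar u},\psi(u,v))$, where $\bar u=\langle5u-2\rangle$. The function $\psi$ is $O(1)$-Lipschitz and equals $v$ whenever $u$ or $v$ is in $\{0,1\}$. Define
$$G_s(u)=\big(\lambda_w,\ \phi_w,\ (1-s)v+s\psi(u,v)\big),\qquad w=(1-s)u+s\bar u .$$
This has cost at most $i+2$, and it runs from $G_0=\Psi_{i-1}$ to $G_1=F_0$. Let $\Psi_t$ run through the $G_s$ on the first half of $[i-1,i]$, and through the $F_s$ on the second half.

**Verification.** Every path starts at $(\delta_p,\theta)$ and ends at $(\delta_q,\theta)$, so adjacent blocks agree and (e) holds. A coordinate of $\theta$ equal to $0$ or $1$ is never moved. Together with the cost bounds, this gives (a) and (d). All atoms lie in $[p,q]$, which with the endpoint values gives (b).

All formulas are $O_j(K)$-Lipschitz in $u$, $s$, and $\theta$, hence $O_j(K^{1-i})$-Lipschitz in $x$. At $t=i$ the position $w=\langle3v-1\rangle$ does not depend on $u$. So $F_1$ is $O(1)$-Lipschitz in $u$, hence $O(K^{-i})$-Lipschitz in $x$. This proves (c). ∎

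### A.2 Proof of Lemma 4.6

Fix $M$, and let $h_j$ be the supremum of those $N$ that admit a $j$-hub system of size $M$. Systems restrict to smaller $N$. We have $h_0=M$, and $h_j\ge M$ by taking $Y\equiv\{1,\dots,M\}$.

**The case $j=1$.** We claim that any run $J$ of $2^m$ consecutive points contains a point with $m$ hubs in the convex hull of $J$. The case $m=0$ is trivial. Otherwise split $J$ into halves. Any two points in different halves share a hub in the hull of $J$, and this hub cannot lie in the hulls of both halves. So in at least one half, every point has a hub in the hull of $J$ but outside the hull of that half. Induction in that half proves the claim. Thus $h_1<2^{M+1}$.

**The case $j\ge2$.** We step down in the manner of Erdős and Rado [ER52]. Put $N=h_{j-1}+1$ and $D=MN^{j-1}$. Suppose $Y$ is a $j$-hub system on a run $J_1$ of $(4D)^N$ integers.

For $i=1,\dots,N$, let $z_i=\min J_i$. The $j$-subsets of $\{z_1,\dots,z_i\}$ that contain $z_i$ have at most $D$ hubs in total. Let $J_{i+1}$ be a longest run in $J_i\setminus\{z_i\}$ whose convex hull avoids these hubs. Then
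$$|J_{i+1}|\ge\frac{|J_i|}{D+1}-1\ge\frac{|J_i|}{4D}.$$
So $J_{N+1}$ is nonempty, and we set $z_{N+1}=\min J_{N+1}$.

Write $z_A=\{z_i:i\in A\}$ and $\pi(y)=\#\{i:z_i\le y\}$. For $(j-1)$-subsets $A$ of $\{1,\dots,N\}$, define
$$Y'(A)=\pi\big(Y(z_A\cup\{z_{N+1}\})\big).$$
Given a $j$-subset $B$, let $y$ be a hub guaranteed for $z_B\cup\{z_{N+1}\}$. Since $y\in Y(z_B)$, it avoids $[z_{\max B+1},z_{N+1}]$. Hence $\pi(y)\in[\min B,\max B]$. Also $\pi(y)\in Y'(B\setminus\{x\})$ for every $x\in B$. So $Y'$ is a $(j-1)$-hub system on more than $h_{j-1}$ points, a contradiction. Therefore $h_j<(4D)^N\le(4N^j)^N$.

**Solving the recursion.** Let $u=h_{j-1}+2\ge j+2$. The last bound gives $h_j+2\le u^{(j+1)u}$, so
$$\log_2\big((h_j+2)^4\big)\le4u^2\log_2u\le(h_{j-1}+2)^4 .$$
Also $\log_2\big((h_1+2)^4\big)\le4M+8$. By induction, $\log^{(j)}\big((h_j+2)^4\big)\le4M+8$ for $1\le j\le M$. The case $j=0$ is immediate from $h_0=M$. ∎
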